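# Limits of Gossip Ranking: A Multiway Cut Bound for Every Communication Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast the nodes of a network can learn the ranks of their own observations through random pairwise contacts. Van Elst, Colin and Clémençon proposed GoRank for this task and left lower bounds open. We prove a lower bound for every graph and every algorithm in which a node displays a short word to whichever neighbor it meets next. Private memory, computation and coding are unrestricted. The bound is a cut-set inequality for many disjoint sets at once, in which a node is charged its largest contact rate to a single set instead of the sum of these rates. It implies that rank error $\varepsilon n$ requires $\tilde\Omega(\min\{n/\varepsilon,|E|\})$ iterations on every graph with $n$ nodes and edge set $E$. We give matching algorithms for regular expanders of every degree, at every accuracy. We also show that exact ranking takes $\tilde\Theta(|E|(1+1/h))$ iterations on every vertex-transitive graph with isoperimetric number $h$. In particular, the complete graph is, up to logarithmic factors, the slowest connected vertex-transitive graph for exact ranking.

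## 1 Introduction

In a gossip network, a random pair of neighbors communicates at each iteration, and no server coordinates the computation. The standard example is averaging [2], whose speed is governed by the connectivity $c=\lambda_2/|E|$, where $\lambda_2$ is the spectral gap of the graph Laplacian.

Robust statistics often call for ranks. Van Elst, Colin and Clémençon [1] introduced GoRank, in which observations travel by random swaps and each node averages the comparisons it sees. They bound the expected rank error by $\varepsilon n$ after $O(n/(c\varepsilon^2))$ iterations, so their guarantee improves with connectivity. They also note that no lower bound is known, and they pose the case of arbitrary graphs as an open problem [1, Appendix L].

We show that ranking faces an obstacle that averaging does not. Each node needs its own answer, but its neighbors must prepare their messages before they know whom they will meet. A short message cannot be useful to many possible partners. This is difficult to prove for general algorithms, because a node can flood the network with a request, and the network can encode its replies against whatever the node has already overheard.

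We obtain the following results.

- **A multiway cut bound** for exact ranking on every graph (Theorem 1). Up to logarithmic factors it contains the ordinary cut bound, and it can exceed that bound by a factor of $n$.
- **A bound at every accuracy** (Theorem 2). On every graph, the normalized error is $\tilde\Omega(\min\{1,n/t\})$ until the number of iterations $t$ is within a polylogarithmic factor of $|E|$.
- **Matching algorithms** (Theorems 3 and 4). They determine the optimal time, up to logarithmic factors, for all regular expanders at every accuracy, and for exact ranking on all vertex-transitive graphs.

Section 2 gives the model and discusses earlier work. Sections 3 and 4 state the lower and upper bounds, and Section 5 lists what remains open. Complete proofs are in the Supplementary Material.

## 2 Background and Preliminaries

### 2.1 Problem Formulation and Framework

**Notation.** The graph $\mathcal G=(V,E)$ is simple and connected, with $V=[n]$ and maximum degree $\Delta$. For $S\subset V$, let $\partial S$ be the set of edges leaving $S$, and let $e(j,S)$ be the number of edges from node $j$ to $S$. The isoperimetric number is
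$$h=\min_{0<|S|\le n/2}|\partial S|/|S|.$$
Logarithms are natural, implicit constants are absolute, and $n$ exceeds an absolute constant. A tilde hides factors polylogarithmic in $n$.

**Setup.** Node $k$ holds an observation $X_k$. The observations are distinct integers in $[n^2]$, and $r_k$ is the rank of $X_k$. As in [1], there is a global clock, and an independent edge $e_s$ is drawn at iteration $s$. Its law $p$ is uniform on $E$. The lower bounds also allow any law with $p_e\ge n^{-2}$ for all $e\in E$.

In a *$B$-bit algorithm*, every node $j$ chooses a word $\mu_j(s)\in\{0,1\}^B$ before iteration $s$, as a function of its history. If $e_s=\{i,j\}$, node $i$ appends $(s,j,\mu_j(s))$ to its history, and symmetrically for $j$. Initially a node knows its name, its observation, $\mathcal G$, $p$ and a common random string. After $t$ iterations, node $k$ computes an estimate $R_k(t)$ from its history.

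**The Ranking Problem.** Let $T_B(\varepsilon)$ be the least $t$ at which some $B$-bit algorithm satisfies
$$\mathbb E|R_k(t)-r_k|\le\varepsilon n$$
for every node and every dataset. Define $T_B^{\rm ex}$ in the same way by the requirement $\mathbb P(R_k(t)=r_k)\ge3/4$.

**Remark 1.** GoRank and the two baselines of [1] are $O(\log n)$-bit algorithms. The model also includes every algorithm whose entire node state, observation included, fits in $B$ bits, however the two endpoints interact. Such a node can simply display its state.

### 2.2 Related Works – State of the Art

**Distributed Ranking.** Chiuso et al. [3] gave a gossip algorithm that finds the ranks almost surely, and [1] gave rates on arbitrary graphs. On the complete graph, Kempe, Dobra and Gehrke [4] computed quantiles by repeated counting. Haeupler, Mohapatra and Su [5] accelerated this and obtained all ranks to within $\varepsilon n$ in $\tilde O(1/\varepsilon)$ parallel rounds. They suggested that exact ranks need a linear number of rounds. The lower bound they prove concerns one quantile and is logarithmic.

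**Lower Bounds.** Classical information bounds for distributed computation use the capacity of a cut [6]. Bounds for population protocols on graphs use the time that information needs to spread [7, 8]. On expanders and stars, these two arguments give at most $\tilde\Omega(n)$ iterations. The recent bounds in [9, 10] concern decentralized optimization.

The closest precedent we know for our mechanism is the tradeoff between delay and redundancy of Neely and Modiano [11]. It treats packets that are copied without coding in a symmetric mobile network. Our bound allows arbitrary coding and an arbitrary contact graph.

The table shows the resulting complexity of exact ranking, with logarithmic factors omitted.

| Graph | $1/c$ | Ordinary cut bound | **Optimal time (this paper)** |
|---|---|---|---|
| Hypercube | $n$ | $n$ | $n$ |
| $d$-regular expander | $n$ | $n$ | $nd$ |
| Two-dimensional torus | $n^2$ | $n^{3/2}$ | $n^{3/2}$ |
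| Ring with $d$ nearest neighbors | $n^3/d^2$ | $n^2/d$ | $n^2/d+nd$ |
| Star | $n$ | $n$ | $n^2$ |
| Complete graph | $n$ | $n$ | $n^2$ |

## 3 Lower Bounds for Distributed Ranking – Multiway Cuts

This section states the two lower bounds and explains the argument they share.

### 3.1 Exact and Approximate Ranks

A *multiway cut* is a family of disjoint nonempty sets $S_1,\dots,S_q\subset V$, called parts, of total size $N\le n/2$. Let $p(j,S)$ be the probability of drawing an edge from $j$ to $S$. The *rate* of the multiway cut is
$$\beta=\sum_{j\in V}\pi_j,\qquad \pi_j=\max_{a:\,j\notin S_a}p(j,S_a),$$
where an empty maximum is zero. For uniform sampling, define the *multiway expansion*
$$\Psi=\min_{(S_a)}\frac{\sum_j\max_{a:\,j\notin S_a}e(j,S_a)}{\sum_a|S_a|}.$$
A single part gives $\Psi\le h$, and $\lfloor n/2\rfloor$ singletons give $\Psi\le3$.

**Theorem 1 (Multiway Cut Bound).** *For every graph, every $B\ge1$ and every multiway cut,*
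$$T_B^{\rm ex}=\Omega\!\left(\frac{N}{\beta B\kappa^2\log n}\right),\qquad \kappa=\log n+\min\{B,\max_a|S_a|\}.$$
*For uniform sampling and polylogarithmic $B$, it follows that*
$$T_B^{\rm ex}=\tilde\Omega(|E|/\Psi),\quad\text{and hence}\quad T_B^{\rm ex}=\tilde\Omega\big(|E|(1+1/h)\big).$$

The proof is in Section B.2. The star illustrates the role of the maximum in $\pi_j$. It has $h=1$ and $n-1$ edges, so ordinary cuts give only a linear bound. With single leaves as parts, the center is charged for one edge and every other node for none. Thus $\Psi=O(1/n)$, and the bound is quadratic.

**Theorem 2 (Approximate Ranks).** *Let $0<\varepsilon\le1/20$, and let $\beta$ be the rate of any multiway cut made of $\lfloor n/2\rfloor$ singletons. For every $B\ge1$,*
$$T_B(\varepsilon)=\Omega\!\left(\frac{n}{(\varepsilon+\beta)B\log^3n}\right).$$
*Under uniform sampling $\beta\le n/|E|$, so on every graph*
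$$T_B(\varepsilon)=\Omega\!\left(\frac{\min\{n/\varepsilon,\,|E|\}}{B\log^3n}\right).$$

The proof is in Section B.3. Theorem 2 of [1] gives an absolute error that decays as $t^{-1/2}$. With short words, that decay can be improved at most to $t^{-1}$ until $t$ is close to $|E|$.

### 3.2 Proof Idea – Replacing Contacts by Probes

We compare real contacts with *probes*, which read the word of a random node without affecting the algorithm. One probe of node $j$ can serve all parts at once. It therefore suffices to probe $j$ at rate $\pi_j$, and all probes together reveal only $\tilde O(\beta tB)$ bits.

A real contact can be more useful than a probe, because later messages can depend on it. We replace the contacts one at a time, from the last to the first. A replacement in total variation would cost the square root of an information term, and these costs add up to too much. We show instead that replacing one contact by *several* probes has a cost that is *linear* in the information term (Lemma 2). The chain rule then bounds the total cost.

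Measuring the cost of adaptivity by mutual information follows [12, 13]. Conditioning on a varying number of extra samples is related to the pinning argument of [14].

## 4 Matching Algorithms – Expanders and Transitive Graphs

The algorithms in this section use uniform sampling and words of $B_0=O(\log n)$ bits.

**Theorem 3 (Any Graph).** *For $1/n\le\varepsilon\le1/20$,*
$$T_{B_0}(\varepsilon)=\tilde O\!\left(\frac{\min\{\Delta,1/\varepsilon\}}{c}\right),\qquad T_{B_0}^{\rm ex}=\tilde O(\Delta/c).$$

**Theorem 4 (Vertex-Transitive Graphs).** *If $\mathcal G$ is vertex-transitive, then*
$$T_{B_0}^{\rm ex}=\tilde O\big(|E|(1+1/h)\big).$$

In both exact algorithms, all nodes are correct simultaneously with probability at least $1-n^{-2}$. The proofs are in Section C.

The constructions combine known tools. The $1/\varepsilon$ bound is the quantile approach of [4, 5], run with gossip averaging. The exact algorithms implement a sorting network [15] by permutation routing, as in [16]. Theorem 3 routes along random walks, in the spirit of [17]. Theorem 4 uses random intermediate destinations [18] and the opportunistic forwarding rule of [19], whose delay we bound in terms of $h$.

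**Corollary 1 (Optimal Times).** *Let $B\ge B_0$ be polylogarithmic, and let $1/n\le\varepsilon\le1/20$.*

1. *On every $d$-regular graph with $\lambda_2=\tilde\Omega(d)$,*
$$T_B(\varepsilon)=\tilde\Theta(n\min\{d,1/\varepsilon\}),\qquad T_B^{\rm ex}=\tilde\Theta(nd).$$
2. *On the star, $T_B(\varepsilon)=\tilde\Theta(n/\varepsilon)$ and $T_B^{\rm ex}=\tilde\Theta(n^2)$.*
3. *On every vertex-transitive graph, $T_B^{\rm ex}=\tilde\Theta(|E|(1+1/h))$. This is always $\tilde O(n^2)$, and the complete graph attains that order.*

*Proof.* In the first two cases $1/c=\tilde O(n)$, so Theorem 3 matches Theorems 1 and 2. For the star, take single leaves as parts, which gives $\beta=1/(n-1)$. In the third case, Theorem 4 matches Theorem 1. A connected vertex-transitive graph of degree $d$ is $d$-edge-connected [20, Section 3.3]. Hence $h\ge2d/n$ and $|E|/h\le n^2/4$. ∎

The complete graph has the largest value of $c$ among all graphs on $n$ nodes. For exact ranking it is nevertheless polynomially slower than a torus, and no faster than a cycle up to logarithmic factors.

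## 5 Conclusion and Discussion

The guarantee $O(n/(c\varepsilon^2))$ of GoRank can be improved to $\tilde O(\min\{\Delta,1/\varepsilon\}/c)$. On regular expanders and stars, no algorithm with polylogarithmic words does better by more than logarithmic factors.

**Edge Sampling.** It is suggested in [1] that the sampling law be tuned to increase $c$. For exact ranking this can be the wrong objective. On the complete graph, uniform sampling maximizes $c$. Sampling only the edges of a spanning bounded-degree expander reduces the optimal time from $\tilde\Theta(n^2)$ to $\tilde\Theta(n)$.

**Scope of the Model.** The lower bounds need words of finite length that are chosen before the partner is known. They do not apply as stated to nodes that have large memories and also answer queries interactively. Our exact algorithms use knowledge of the graph and common randomness. The quantile algorithm needs only $n$ and $c$.

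**Open Questions.** We have not optimized the logarithmic factors. We also do not claim that $|E|/\Psi$ is the right order on every graph, and a characterization for all graphs remains open.

## Outline of the Supplementary Material

Section A proves three information inequalities. Section B compares contacts with probes and deduces Theorems 1 and 2. Section C describes the algorithms and proves Theorems 3 and 4.

## A Auxiliary Results

All random variables in Sections A and B take finitely many values. We write $H$ for entropy, $I$ for mutual information, and
$$d_H^2(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2.$$
The Hellinger distance $d_H$ is a metric, it does not increase when the same random map is applied to both laws, and $d_H^2\le\mathrm{KL}$.

The first lemma uses a standard comparison between relative entropy and Hellinger distance (see [21]).

**Lemma 1 (Stability of Information).** *Suppose that the laws of $(Y,A,D)$ and $(Y,A,\tilde D)$ are at squared Hellinger distance at most $\delta$. Suppose also that $Y$ or $D$ takes at most $\mathcal N$ values. Then, for every $\Lambda\ge1$,*
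$$I(Y;D\mid A)\le(2+\log\Lambda)\big(2I(Y;\tilde D\mid A)+8\delta\big)+\mathcal N/\Lambda .$$

*Proof.* We first check that, for $x\ge0$,
$$x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2. \tag{1}$$
Put $y=\sqrt x$. For $y\le1$, the right side minus the left side is $3y^2-4y+1-2y^2\log y$. This vanishes at $1$ and has derivative $4(y-1-y\log y)\le0$. For $y\ge1$, (1) is equivalent to
$$\frac{(3y-1)(y-1)}{2(2y-1)}-\log y\ge0.$$
This expression vanishes at $1$ and has derivative $(y-1)^2(3y-1)/(y(2y-1)^2)\ge0$.

Let $P$ and $Q$ be the two laws. Obtain $P^\circ$ and $Q^\circ$ from them by resampling $Y$ from its law given $A$. This is the same random map in both cases, so $d_H^2(P^\circ,Q^\circ)\le\delta$. Also
$$d_H^2(Q,Q^\circ)\le\mathrm{KL}(Q\|Q^\circ)=I(Y;\tilde D\mid A).$$
The triangle inequality gives
$$d_H^2(P,P^\circ)\le8\delta+2I(Y;\tilde D\mid A).$$

Let $x=dP/dP^\circ$, so that $I(Y;D\mid A)=\mathbb E_{P^\circ}[x\log x-x+1]$. When $x>\Lambda$, we have $(\sqrt x-1)^2\le x$ and $\log(x/\Lambda)\le x/\Lambda$. Thus (1) yields
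$$I(Y;D\mid A)\le(2+\log\Lambda)\,d_H^2(P,P^\circ)+\mathbb E_P[x]/\Lambda .$$
Finally, $x\le1/P(Y\mid A)$ and $x\le1/P(D\mid A)$, so $\mathbb E_P[x]\le\mathcal N$. ∎

The factor in front of $I(Y;\tilde D\mid A)$ prevents us from iterating Lemma 1. The next lemma removes it by using several samples. Set
$$K=2\big(2+\log(\mathcal Nn^6)\big),\qquad M=1+\lceil7K\log n\rceil. \tag{2}$$

**Lemma 2 (Replacement).** *Let $(F,O)$ be random variables, and put*
$$\delta=\mathbb E\,d_H^2\big(\mathrm{law}(O\mid F),\mathrm{law}(O)\big).$$
*Let $Y$ and $A$ be functions of $F$, with $H(Y)\le n$. Let $O_1,\dots,O_M$ be independent copies of $O$, independent of $(F,O)$. For a function $\psi$, put $D=\psi(F,O)$ and $\tilde D_m=\psi(F,O_m)$. If $Y$ or $D$ takes at most $\mathcal N$ values, then*
$$I(Y;A,D)\le I(Y;A,\tilde D_1,\dots,\tilde D_M)+4K\delta+(K+1)n^{-6}.$$

*Proof.* Write $A_m=(A,\tilde D_1,\dots,\tilde D_m)$ and $f_m=I(Y;A_m)$. For $0\le m<M$, the laws of
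$$(F,O_1,\dots,O_m,O)\quad\text{and}\quad(F,O_1,\dots,O_m,O_{m+1})$$
are at squared Hellinger distance $\delta$. Lemma 1 therefore applies to $(Y,A_m,D)$ and $(Y,A_m,\tilde D_{m+1})$. With $\Lambda=\mathcal Nn^6$, it gives
$$I(Y;A,D)\le f_m+I(Y;D\mid A_m)\le f_m+K(f_{m+1}-f_m)+4K\delta+n^{-6}. \tag{3}$$

If $K(f_{m+1}-f_m)\le f_M-f_m$ for some $m$, then (3) proves the claim. Otherwise,
$$f_M-f_{m+1}\le(1-1/K)(f_M-f_m)\quad\text{for every }m<M.$$
Since $f_M\le n$, this gives $f_M-f_{M-1}\le ne^{-(M-1)/K}\le n^{-6}$. Now use (3) with $m=M-1$. ∎

Fix a multiway cut. Let $E_a$ be the set of edges with an endpoint in $S_a$. Put $o_a(e)=e$ if $e\in E_a$, and $o_a(e)=\bot$ otherwise. Write $o_ap$ for the image of a law $p$ under $o_a$.

**Lemma 3 (Summing over Parts).** *For any laws $p'$ and $p$ on $E$,*
$$\sum_ad_H^2(o_ap',o_ap)\le17\,d_H^2(p',p).$$

*Proof.* Let $z_a=\sum_{e\in E_a}(\sqrt{p'_e}-\sqrt{p_e})^2$. An edge belongs to at most two sets $E_a$, so $\sum_az_a\le2d_H^2(p',p)$.

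Put $x=p'(E_a)$ and $y=p(E_a)$. The Euclidean triangle inequality gives $(\sqrt x-\sqrt y)^2\le z_a$. If $y\le1/2$, the symbol $\bot$ contributes
$$(\sqrt{1-x}-\sqrt{1-y})^2\le\frac{(x-y)^2}{1-y}\le2(\sqrt x+\sqrt y)^2z_a\le6z_a .$$
The parts with $y\le1/2$ therefore contribute at most $14d_H^2(p',p)$ in total. At most three parts have $y>1/2$, and each contributes at most $d_H^2(p',p)$. ∎

## B Proofs of the Lower Bounds

Since $\mathcal G$ is connected, $\beta\ge n^{-2}$. Both claimed bounds are thus $O(n^3)$, and we may assume $t\le n^3$.

### B.1 Contacts and Probes

Consider a deterministic $B$-bit algorithm and a random dataset $X$ that is independent of the edges. Each part has a *target* $Y_a\in\{0,1\}^{S_a}$, which is a function of $X$.

For $o\in E_a\cup\{\bot\}$, define
$$\psi_{a,s}(o)=\begin{cases}(o,\mu_j(s))&\text{if }o\in\partial S_a\text{ has outside endpoint }j,\\ o&\text{otherwise.}\end{cases}$$
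In the first case we say that $j$ is *read*. The *record* of part $a$ is $D_a=(D_{a,s})_{s\le t}$, where $D_{a,s}=\psi_{a,s}(o_a(e_s))$. By induction on $s$, the observations $X_{S_a}$ and the record $D_a$ determine the histories of all nodes in $S_a$.

Each $D_{a,s}$ takes at most $n^22^B$ values. We use (2) with
$$\mathcal N=\min\{2^{\max_a|S_a|},\,n^22^B\}.$$
Then $K=O(\kappa)=O(n)$ and $M=O(\kappa\log n)$.

A *probe* is a random vector $(O_a)_{a\le q}$ in which each $O_a$ has law $o_ap$ and the expected number of distinct nodes read is at most $2\beta$. Such a vector exists:

- If $\beta>1$, draw one edge $e$ from $p$ and put $O_a=o_a(e)$ for all $a$. At most two nodes are read.
- If $\beta\le1$, select node $j$ with probability $\pi_j$, and no node with probability $1-\beta$. For each part not containing $j$, with probability $p(j,S_a)/\pi_j$, let $O_a$ be an edge from $j$ to $S_a$ chosen proportionally to $p$. In all other cases, draw $O_a$ from $o_ap$ conditioned to lie outside $\partial S_a$. Each edge $e\in\partial S_a$ receives probability $p_e$, and only the selected node can be read.

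For every $s\le t$, draw $M$ probes $(O_{a,s,m})_a$, independently of each other and of the run. Let $U$ be the collection of all probes. Define
$$\tilde D_{a,s,m}=\psi_{a,s}(O_{a,s,m}),\qquad\tilde D_a=(\tilde D_{a,s,m})_{s,m},\qquad W=(\tilde D_a)_a .$$
The variable $W$ determines $U$. Given $U$, only the words that are read remain unknown. Hence
$$H(W\mid U)\le\mathcal H:=2\beta tMB,\qquad H(\tilde D_a\mid U)\le p(\partial S_a)\,tMB. \tag{4}$$

**Proposition 1 (Probes Replace Contacts).**
$$\sum_aI(Y_a;X_{S_a},D_a)\le\sum_aI(Y_a;X_{S_a},\tilde D_a)+68K\mathcal H+O(1/n).$$

*Proof.* For $0\le s\le t$, let
$$J_{a,s}=I\big(Y_a;X_{S_a},D_{a,\le s},\tilde D_{a,>s}\big),$$
where the subscripts restrict the iteration index. We must compare $J_{a,t}$ with $J_{a,0}$.

Let $F_s=(X,e_{<s},W_{>s})$. It determines the target $Y_a$, all words $\mu_j(s)$, and
$$A=(X_{S_a},D_{a,<s},\tilde D_{a,>s}).$$
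Probes do not affect the run, so those of iteration $s$ are independent of $(F_s,e_s)$. Lemma 2, with $F=F_s$ and $O=o_a(e_s)$, gives
$$J_{a,s}\le J_{a,s-1}+4K\delta_{a,s}+(K+1)n^{-6}, \tag{5}$$
where $\delta_{a,s}=\mathbb E\,d_H^2(o_ap',o_ap)$ and $p'$ is the law of $e_s$ given $F_s$.

The variable $F_s$ is the same for all parts. Lemma 3 and the independence of $e_s$ from $(X,e_{<s})$ therefore give
$$\sum_a\delta_{a,s}\le17\,I(e_s;F_s)\le17\,I(e_s;W\mid X,e_{<s}).$$
By the chain rule and the independence of $U$ from the run,
$$\sum_{s\le t}I(e_s;W\mid X,e_{<s})=I(e_{\le t};W\mid X)=I(e_{\le t};W\mid X,U)\le\mathcal H .$$
Now sum (5) over $a$ and $s$. The last terms add up to at most $n\cdot n^3(K+1)n^{-6}=O(1/n)$. ∎

### B.2 Proof of Theorem 1

Number the nodes of $S=\bigcup_aS_a$ from $1$ to $N$. Since $N\le n/2$, each of them can be assigned its own twin outside $S$. Let $Z_1,\dots,Z_N$ be independent uniform bits.

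Node $i\in S$ holds $3i-1$. Its twin holds $3i-2$ if $Z_i=1$, and $3i$ otherwise. All remaining nodes hold fixed distinct values above $3N$. The observations in $S$ are then deterministic, and
$$r_i=2i-1+Z_i.$$
Take $Y_a=(Z_i)_{i\in S_a}$.

Suppose that every node is correct with probability at least $3/4$ at time $t$. Fix the common random string so that the error probability, averaged over $i\in S$, is at most $1/4$. Let $h_2$ be the binary entropy. Fano's inequality for each bit and the concavity of $h_2$ give
$$\sum_aI(Y_a;X_{S_a},D_a)\ge N\big(\log2-h_2(1/4)\big)\ge N/8. \tag{6}$$

The targets are mutually independent, and they are independent of $U$. Hence
$$\sum_aI(Y_a;X_{S_a},\tilde D_a)\le\sum_aI(Y_a;W)\le I(Z;W)\le\mathcal H.$$
Proposition 1 now yields
$$N/8\le(68K+1)\,2\beta tMB+O(1/n).$$
Since $KM=O(\kappa^2\log n)$, the theorem follows. ∎

### B.3 Proof of Theorem 2

We use the inequality of Carlen, Lieb and Loss [22]. For a uniform permutation $\sigma$ of $[N]$ and nonnegative functions $f_i$,
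$$\mathbb E\prod_if_i(\sigma(i))\le\prod_i\big(\mathbb Ef_i(\sigma(i))^2\big)^{1/2}.$$
Let $\nu$ be any law on permutations, with marginals $\nu_i$. Taking $f_i=\sqrt{N\nu_i}$ and using the variational formula for relative entropy gives
$$\sum_i\mathrm{KL}(\nu_i\|\mathrm{unif})\le2\,\mathrm{KL}(\nu\|\mathrm{unif}). \tag{7}$$

**The dataset.** Let $S$ be the set of the $N=\lfloor n/2\rfloor$ singleton nodes, and put $g=\lceil8\varepsilon n\rceil\le N$. Divide $N$ slots into blocks of sizes $g_b\in[g,2g]$. Assign the nodes of $S$ to the slots by a uniform bijection $\sigma$. Give each block $b$ an independent uniform bit $Z_b$ and its own $g_b$ fixed helper nodes outside $S$.

Reserve an interval of $3g_b$ consecutive integers for block $b$, with the intervals partitioning $[3N]$. The slots of the block carry the middle $g_b$ values. Its helpers hold the lowest $g_b$ values if $Z_b=1$, and the highest $g_b$ values otherwise. If a node remains, it holds $3N+1$.

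For $i\in S$, let $b(i)$ be the block of its slot, and take $Y_i=Z_{b(i)}$. Knowing $X_i$ is equivalent to knowing $\sigma(i)$, and $r_i$ equals a known function of $\sigma(i)$ plus $g_{b(i)}Y_i$.

If $\mathbb E|R_i(t)-r_i|\le\varepsilon n$, node $i$ can therefore guess $Y_i$ with error probability at most $2\varepsilon n/g\le1/4$. After fixing the common random string, (6) holds again.

**Information in the probes.** The permutation $\sigma$ is independent of $(Z,U)$. Applying (7) to its law given $(Z,W)$ yields
$$\sum_{i\in S}I(\sigma(i);Z,W)\le2I(\sigma;Z,W)\le2\mathcal H. \tag{8}$$

Let $(1+\alpha_i)/2$ be the success probability of the best guess of $Y_i$ from $(\sigma(i),\tilde D_i)$. Since $h_2(x)\ge2\log2\cdot\min\{x,1-x\}$,
$$I(Y_i;X_i,\tilde D_i)\le\alpha_i.$$

Replace $\sigma(i)$ by an independent uniform slot, both in the guess and in the choice of the bit to be guessed. By Pinsker's inequality, this changes the advantage $\alpha_i$ by at most $\sqrt{2I(\sigma(i);Z,W)}$.

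If the independent slot lies in block $b$, the advantage is at most $\sqrt{2I(Z_b;\tilde D_i)}$, again by Pinsker's inequality. Each block has probability at most $2g/N$, and
$$\sum_bI(Z_b;\tilde D_i)\le I(Z;\tilde D_i)\le H(\tilde D_i\mid U).$$
By Jensen's inequality and (4),
$$\alpha_i\le\sqrt{2I(\sigma(i);Z,W)}+\sqrt{4g\,p(\partial\{i\})\,tMB/N}. \tag{9}$$

**Conclusion.** We have $\sum_{i\in S}p(\partial\{i\})\le\min\{2,N\beta\}$ and $g\le1+8\varepsilon n$. Therefore
$$g\sum_{i\in S}p(\partial\{i\})\le N\beta+16\varepsilon n.$$
Put $y=(\beta+\varepsilon)tKMB/n$. Averaging (9) over $i$ and using (8) shows that $N^{-1}\sum_i\alpha_i=O(\sqrt y)$. Dividing Proposition 1 by $N$ and using (6), we obtain
$$1/8\le O(\sqrt y)+O(y)+O(n^{-2}).$$
Hence $y=\Omega(1)$. For singleton parts $KM=O(\log^3n)$, which proves the theorem. ∎

## C Analysis of the Algorithms

In this section, "with high probability" means with failure probability at most $n^{-5}$, and $C$ denotes a sufficiently large absolute constant. Outputs are clipped to $[1,n]$. Every connected graph has $\lambda_2=\Omega(n^{-2})$ and $h\ge2/n$, so all running times below are polynomial in $n$.

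### C.1 Ranks from Quantiles

To count the observations that are at most $x$, run pairwise averaging on the values $z_j(0)=\mathbb I_{\{X_j\le x\}}$. The standard estimate [2] is
$$\mathbb E\|z(t)-\bar z\mathbf 1\|^2\le n(1-c/2)^t .$$
After $t_0=\lceil C\log n/c\rceil$ iterations, every coordinate is within $1/(4n)$ of $\bar z$ with high probability.

Averaging does not increase distances in the supremum norm. Rounding each average to $O(\log n)$ bits therefore adds an error below $1/(4n)$ over $t_0$ iterations. Every node thus recovers the exact count. Bisection on $[n^2]$ finds any prescribed order statistic with $O(\log n)$ counts.

Let $g=\lceil\varepsilon n/2\rceil$. Find the order statistics of ranks $1,1+g,1+2g,\dots$ in turn. Node $k$ outputs the largest of these ranks whose order statistic is at most $X_k$.

With probability at least $1-n^{-2}$, all counts are right and every error is at most $g-1\le\varepsilon n/2$. The expected error is therefore at most $\varepsilon n$, and
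$$T_{B_0}(\varepsilon)=O\big(\log^2n/(c\varepsilon)\big). \tag{10}$$

### C.2 Exact Ranks from Routing

Suppose that, for any fixed permutation of $V$, one $O(\log n)$-bit packet per node can be delivered according to that permutation in $t_{\rm r}$ iterations, with high probability.

Batcher's network [15] sorts $n$ items in $O(\log^2n)$ layers of disjoint comparisons. To run one layer, the two nodes of each comparison exchange copies of their items by routing, and each keeps the appropriate item.

First sort the pairs $(X_k,k)$ by value. The final position of a pair is its rank $r_k$. Then sort the pairs $(k,r_k)$ by name, which brings $r_k$ to node $k$. All ranks are found in $O(t_{\rm r}\log^2n)$ iterations, with probability at least $1-n^{-2}$.

For routing, each node has $L=\lceil C\log n\rceil$ packet slots. At each iteration, the common random string selects a uniform slot number and a uniform direction, from the smaller endpoint to the larger or the reverse. Every node displays the selected slot. The packet in that slot at the sending endpoint is *offered* the edge, and it crosses if its routing rule accepts. Both endpoints can evaluate the rule.

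A packet is thus offered each incident edge with probability $1/(2L|E|)$ per iteration. We count an overflow of the slots as a failure.

### C.3 Proof of Theorem 3

Let $\mathbf L$ be the graph Laplacian, and let $P=\mathbf I-\mathbf L/(2\Delta)$. This matrix is symmetric, stochastic and positive semidefinite, with spectral gap $\lambda_2/(2\Delta)$. Put
$$\ell=\lceil(2\Delta/\lambda_2)\log(2n)\rceil.$$
For $m\ge\ell$, every entry of $P^m$ lies in $[1/(2n),3/(2n)]$.

For the packet from $x$ to $y$, use the common random string to draw a $2\ell$-step walk of $P$ from $x$, conditioned to end at $y$. Draw these paths independently. At step $m\le\ell$, the path is at $v$ with probability
$$\frac{P^m(x,v)P^{2\ell-m}(v,y)}{P^{2\ell}(x,y)}\le3P^m(x,v).$$
For $m\ge\ell$, the corresponding bound is $3P^{2\ell-m}(v,y)$.

Every node is the source of one packet and the destination of one packet. The expected number of paths at a given node and step is therefore at most $3$. By the Chernoff bound, all these numbers are at most $L/2$ with high probability.

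Allot $\lceil CL|E|\log n\rceil$ iterations to each step. During this window, a packet accepts only the move prescribed for that step. With high probability every packet makes its move. No overflow occurs, because a node holds only packets that are there at the start or at the end of the step. Hence
$$t_{\rm r}=\tilde O(|E|\Delta/\lambda_2)=\tilde O(\Delta/c).$$
Section C.2 gives the exact bound. The resulting algorithm also has expected error at most $1/n\le\varepsilon n$. Together with (10), this proves Theorem 3. ∎

### C.4 Proof of Theorem 4

A packet will now accept every edge that brings it closer to its destination, as measured by the following potential.

**Lemma 4 (Routing Potential).** *On every connected graph and for every $y\in V$, there is a function $\varphi_y\ge0$ with $\varphi_y(y)=0$ and*
$$\sum_{u\sim v}\big(\varphi_y(v)-\varphi_y(u)\big)_+=1\quad\text{for all }v\ne y. \tag{11}$$
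*The family $(\varphi_y)$ is invariant under automorphisms, and $\max_v\varphi_y(v)=O((1+1/h)\log n)$.*

*Proof.* For $\varphi\ge0$, define $\Gamma\varphi(y)=0$. For $v\ne y$, let $\Gamma\varphi(v)$ be the unique $\theta$ with $\sum_{u\sim v}(\theta-\varphi(u))_+=1$. The map $\Gamma$ is continuous and monotone, and
$$\Gamma\varphi(v)\le1+\min_{u\sim v}\varphi(u).$$
Its iterates from the zero function increase and are bounded by the graph distance to $y$. Their limit $\varphi=\varphi_y$ satisfies (11), and the construction commutes with automorphisms. By (11), $\varphi$ changes by at most $1$ along an edge.

For $\theta\ge0$, let $A_\theta=\{v:\varphi(v)\le\theta\}$ and $\theta'=\theta+1+1/h$. An edge with $\varphi(u)<\varphi(v)$ lies in $\partial A_s$ exactly when $\varphi(u)\le s<\varphi(v)$. If this happens for some $s\in[\theta,\theta+1/h]$, then $v\in A_{\theta'}\setminus A_\theta$. By (11) and the definition of $h$,
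$$|A_{\theta'}|-|A_\theta|\ \ge\ \int_\theta^{\theta+1/h}|\partial A_s|\,ds\ \ge\ \min\{|A_\theta|,\,n-|A_{\theta'}|\}.$$
From $\theta$ to $\theta'$, either the set at least doubles or its complement at least halves. Since $y\in A_0$, the set is all of $V$ after $O(\log n)$ such steps. ∎

**The routing rule.** Route in two legs. In the first, each packet goes to an independent uniform intermediate node. In the second, it goes on to its destination. A packet heading for $y$ accepts exactly the edges that lower $\varphi_y$.

For the analysis, place the iterations of a leg at the points of a Poisson process of rate $2L|E|$. Each triple of an edge, a direction and a slot then has an independent clock of rate $1$. At any moment, different packets use disjoint sets of clocks. Until an overflow, the packets therefore move as independent Markov chains, each crossing every acceptable edge at rate $1$. It suffices to analyze these independent chains.

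**Delay.** By (11), the potential of a packet falls at expected rate $1$ until it arrives. Its expected travel time from $x$ is thus $\varphi_y(x)$. By Markov's inequality, it arrives within time $2\max_v\varphi_y(v)$ with probability at least $1/2$, from any starting node. Repeating this $O(\log n)$ times shows that, with high probability, all packets arrive by time
$$\tau=C(1+1/h)\log^2n.$$

**Occupancy.** In the first leg, the sources range over $V$ and the destinations are uniform. In the second leg, the reverse holds. In either leg, the expected number of packets at $v$ at time $s$ is
$$\frac1n\sum_{x,y}\mathbb P(\text{a packet from }x\text{ to }y\text{ is at }v\text{ at time }s).$$
By vertex-transitivity and the invariance in Lemma 4, this quantity does not depend on $v$. Its sum over $v$ is $n$, so it equals $1$.

The packets are independent, so a given node holds at least $L$ of them at a given time with probability at most $(e/L)^L$. An overflow requires a jump at a moment when some node is full, and the total jump rate is at most $n^2$. The probability of an overflow before time $\tau$ is therefore at most $n^3\tau(e/L)^L\le n^{-6}$.

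Finally, with high probability the interval $[0,\tau]$ contains at most $4L|E|\tau$ iterations. Allotting that many iterations to each leg gives
$$t_{\rm r}=\tilde O\big(|E|(1+1/h)\big).$$
Section C.2 completes the proof. ∎
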